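# Exact Cone Programs for the Weber Problem with a Circular Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distances around a circular barrier contain arc lengths and cannot be modelled exactly with second-order, semidefinite, exponential or power cones. We ask whether optimal locations can nevertheless be obtained from such cones. For the planar Euclidean Weber problem with $M$ existing facilities and one circular barrier, we show that it suffices to solve at most $3M+4$ explicit second-order cone programs of size $O(M)$ and to compare the resulting points. For several disjoint discs, one program and a list of points of tangency suffice once the way in which the optimal paths pass their last barrier is known.

Two converse results follow. Among convex nondecreasing functions of the weighted distances, only functions of a weighted sum admit a finite conic description that is definable in the real exponential field. Among smooth, strictly convex barriers in a smooth, strictly convex normed plane, only the homothets of the isoperimetrix have the convex representation of distance gradients on which the method rests. For Euclidean distances these are the discs.

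**Keywords:** *location, barriers to travel, second-order cone programming, monotone operators*

## 1 Introduction

Conic programming has become a standard tool in continuous location. The Weber problem is a second-order cone program (Xue and Ye, 1997), and conic formulations are known for convex ordered median problems (Blanco *et al.*, 2014). Polygonal barriers fit into this framework, since shortest paths around them consist of line segments (see, for example, Puerto and Valverde, 2024). Round barriers, such as lakes or safety zones, do not. Their distance functions involve inverse trigonometric functions, and even the exact comparison of two path lengths calls for transcendental number theory (Chang *et al.*, 2006).

The Weber problem with one circular barrier goes back to Katz and Cooper (1981), who gave a heuristic. Butt and Cavalier (1996) replaced the circle by a polygon. For polygonal barriers there are also branch and bound methods (Hansen *et al.*, 2000) and genetic algorithms (Bischoff and Klamroth, 2007). The closest earlier work is Klamroth (2004). It divides the feasible region into $O(M^2)$ cells and proves that the objective function is convex on every open convex subset of a cell. The subproblems have a transcendental objective and possibly a non-convex domain, and they are solved there by direct search.

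Klamroth's convexity proof verifies a monotonicity inequality for the gradient, and the calculation never uses that the two points lie in a common cell. The present paper starts from this observation. We ask whether it reflects a hidden conic structure, and for which objective functions and barrier shapes such a structure exists.

Let $|\cdot|$ be the Euclidean norm. After translation and scaling, the barrier is $B_C=\{X\in\mathbb R^2:|X|\le 1\}$ and the feasible region is $\mathcal F=\mathbb R^2\setminus\operatorname{int}(B_C)$. Existing facilities $E_1,\dots,E_M\in\mathcal F$, not necessarily distinct, are given with weights $w_m>0$. We write $d_m(X)$ for the length of a shortest path from $E_m$ to $X$ in $\mathcal F$. The *Weber problem with a circular barrier* is

$$\min\ F(X)=\sum_{m=1}^M w_m d_m(X)\quad\text{s.t. } X\in\mathcal F. \tag{1}$$

Throughout, $W=\sum_m w_m$ and $R=\max_m|E_m|$.

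We show that (1) reduces exactly to at most $3M+4$ second-order cone programs whose coefficients are obtained from the data by arithmetic operations and square roots. The programs do not compute the objective value. They express an equilibrium of forces, and arc lengths are needed only in the final comparison of the candidates.

Representing monotone operators by convex sets is an idea of Fitzpatrick (1988). Juditsky and Nemirovski (2021) use such representations to convert monotone variational inequalities into conic programs. The vector field in (3) below also occurs, in a different context, as an example of an acyclic monotone operator in Borwein and Wiersma (2007). To our knowledge these ideas have not been connected with barrier problems. Doing so requires handling both the transition from visible to hidden facilities and the non-convex feasible region.

Section 2 derives conic representations of the distance gradients. Section 3 gives the cone programs, an error bound, and a partial extension to several discs. Other objective functions are treated in Section 4, and other shapes and norms in Section 5. Section 6 concludes.

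## 2 Representations of the Gradient of the Barrier Distance

Let $J(x_1,x_2)=(-x_2,x_1)$, so that $\langle u,Ju\rangle=0$ and $J^2u=-u$. A sense of rotation is denoted by $\sigma\in\{+1,-1\}$, with $+1$ counterclockwise. For $X\in\mathcal F$ put
$$\tau(X)=\sqrt{|X|^2-1},\qquad \alpha(X)=\arccos(1/|X|).$$
A path running around the barrier in the sense $\sigma$ leaves it for $X$ at a point of tangency $T_\sigma(X)$, in the direction $v_\sigma(X)=\sigma JT_\sigma(X)$. Thus $X=T_\sigma(X)+\tau(X)v_\sigma(X)$.

Suppose that the polar angle of $X$ arises from that of $E_m$ by a rotation through $\vartheta\in[0,\pi]$ in the sense $\sigma$. Then (Katz and Cooper, 1981; Klamroth, 2004, Lemma 1)

$$d_m(X)=\begin{cases}|X-E_m| & \text{if }\vartheta\le\alpha(E_m)+\alpha(X),\\ \tau(E_m)+\tau(X)+\vartheta-\alpha(E_m)-\alpha(X)&\text{otherwise.}\end{cases}\tag{2}$$

We call $X$ *visible* from $E_m$ in the first case and *hidden* in the second. The shortest path is unique if $\vartheta<\pi$.

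The function $\tau-\alpha$ has radial derivative $\tau(X)/|X|$. Hence the second expression in (2) is continuously differentiable up to the circle, with gradient

$$v_\sigma(X)=\frac{\tau(X)X+\sigma JX}{|X|^2}.\tag{3}$$

What distinguishes the circle is that the point of tangency is a *linear* function of the gradient, namely $T_\sigma=-\sigma Jv_\sigma$. Consequently

$$|X+\sigma Ju|\ge\langle u,X\rangle\quad\text{for } |u|\le1,\ \text{ with equality for }u=v_\sigma(X).\tag{4}$$

The left-hand side is jointly convex in $X$ and $u$. This suggests the following variant of the notions of Fitzpatrick and of Juditsky and Nemirovski.

**Definition 1.** A convex set $\mathcal C\subset\mathbb R^2\times\mathbb R^2\times\mathbb R$ *represents* a possibly set-valued vector field $G$ if

- (C1) $t\ge\langle u,X\rangle$ for all $(X,u,t)\in\mathcal C$;
- (C2) $(Y,v,\langle v,Y\rangle)\in\mathcal C$ for all $Y$ in the domain of $G$ and all $v\in G(Y)$.

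**Lemma 1.** *Let $\mathcal C$ represent $G$. If $(X,u,t)\in\mathcal C$ and $v\in G(Y)$, then*
$$t\ge\langle u,Y\rangle+\langle v,X-Y\rangle .$$
*In particular $G$ is monotone: $\langle u-v,X-Y\rangle\ge0$ for $u\in G(X)$ and $v\in G(Y)$.*

*Proof.* The function $t-\langle u,X\rangle$ is nonnegative on $\mathcal C$ and vanishes at $(Y,v,\langle v,Y\rangle)$. Its directional derivative at this point towards $(X,u,t)$ is therefore nonnegative, which is the first claim. For the second, take $t=\langle u,X\rangle$. □

By (4), the set $\{|u|\le1,\ t\ge|X+\sigma Ju|\}$ represents $v_\sigma$ on all of $\mathcal F$. This explains why Klamroth's inequality holds globally.

To include the change between the two cases of (2), we cut the plane radially. Draw the half lines from the origin through $T_{+1}(E_m)$, $T_{-1}(E_m)$ and $-E_m$ for all $m$, and add the four coordinate half axes. They divide the plane into at most $3M+4$ closed *sectors*, each of angle at most $\pi/2$. Fix one sector $K$. Each facility is of one of two types.

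*Front facilities.* Here $\vartheta\le\alpha(E_m)$ throughout $K$, so all of $K\cap\mathcal F$ is visible from $E_m$.

*Side facilities.* Here $\alpha(E_m)\le\vartheta\le\pi$ throughout $K$, with a fixed sense $\sigma_m$. Put $S_m=T_{-\sigma_m}(E_m)$ and $e_m=\sigma_mJS_m$. Then $E_m=S_m-\tau(E_m)e_m$, and $\langle X,e_m\rangle\ge0$ on $K$. A point $X\in K\cap\mathcal F$ is visible if and only if $\langle X,S_m\rangle\ge1$.

For $X\in K\cap\mathcal F$ with $X\ne E_m$ define
$$G_m(X)=\begin{cases}(X-E_m)/|X-E_m|&\text{if $X$ is visible,}\\ v_{\sigma_m}(X)&\text{if $X$ is hidden.}\end{cases}$$
Both expressions equal $e_m$ where the two cases meet. Thus $G_m$ is continuous, and it is the gradient of the restriction of $d_m$ to $(K\cap\mathcal F)\setminus\{E_m\}$.

If $E_m\in K$, let $G_m(E_m)$ be the unit disc for a front facility, and the half disc $\{|u|\le1,\ \langle u,S_m\rangle\ge0\}$ for a side facility. In the latter case $E_m=S_m$.

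We have $\langle v_\sigma(X),X\rangle=\tau(X)$, and a point $X$ of the circle is visible only if $\langle E_m,X\rangle\ge1$. Hence, for $X\neq E_m$,

$$\langle G_m(X),X\rangle\le0\ \text{ if }|X|=1,\qquad \langle G_m(X),X\rangle>0\ \text{ if }|X|>R.\tag{5}$$

For a front facility let $\mathcal C_m$ be the set of all $(X,u,t)$ with

$$|u|\le1,\qquad t\ge|X-E_m|+\langle u,E_m\rangle.\tag{6}$$

For a side facility let $\mathcal C_m$ be the set of all $(X,u,t)$ for which there are $u',u''\in\mathbb R^2$ and $\lambda,\mu\ge0$ with

$$\begin{gathered}u=u'+u''-e_m,\qquad |u'|\le1,\quad|u''|\le1,\qquad\langle u',S_m\rangle\ge0\ge\langle u'',S_m\rangle,\\ t\ge|X-E_m+\lambda S_m|+\langle u',E_m\rangle+|X+\sigma_mJu''-\mu S_m|-\langle e_m,X\rangle.\end{gathered}\tag{7}$$

**Lemma 2.** *The set $\mathcal C_m$ represents $G_m$ on $K\cap\mathcal F$.*

*Proof.* Convexity is clear, and so are (C1) and (C2) for a front facility. Consider a side facility and drop the index $m$. The constraints in (7) give
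$$|X-E+\lambda S|\ge\langle u',X-E\rangle,\qquad|X+\sigma Ju''-\mu S|\ge\langle u'',X\rangle .$$
Adding these yields $t\ge\langle u'+u''-e,X\rangle$, which is (C1).

For (C2) write $X=xS+ye$ with $y\ge0$, so that $X-E=(x-1)S+(y+\tau(E))e$.

If $x\ge1$, take $u'\in G(X)$, $\lambda=0$, $u''=e$ and $\mu=x-1$. Then $\langle u',S\rangle\ge0$ and $u=u'$. The first two terms in the bound for $t$ add up to $\langle u',X\rangle$. Since $\sigma Je=-S$, the third term equals $y$ and cancels the fourth.

If $x<1$, take $u'=e$, $\lambda=1-x$, $u''=v_\sigma(X)$ and $\mu=0$. The point $T_\sigma(X)$ arises from $S$ by a rotation in the sense $\sigma$ through $\beta=\vartheta-\alpha(E)-\alpha(X)\in(0,\pi]$. Hence $\langle u'',S\rangle=-\sin\beta\le0$, and $u=u''=G(X)$. The first two terms add up to $y$ and cancel the fourth. The third equals $\langle u'',X\rangle$ by (4). □

## 3 Cone Programs for the Weber Problem

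Let $A_1,A_2$ be the unit vectors on the two half lines bounding $K$. With the sector we associate the second-order cone program

$$\begin{aligned}\min\quad&\sum_m w_mt_m\\ \text{s.t.}\quad&(X,u_m,t_m)\in\mathcal C_m,\qquad m=1,\dots,M,\\ &\sum_m w_m\langle u_m,A_j\rangle\ge0,\qquad j=1,2,\\ &X\in K,\quad|X|\le R,\quad\langle X,A_1+A_2\rangle\ge1+\langle A_1,A_2\rangle.\end{aligned}\tag{$P_K$}$$

It has $O(M)$ variables and constraints. The last constraint replaces the arc of the barrier by its chord. It holds on $K\cap\mathcal F$, and it implies $|X|\ge1/\sqrt2$. A feasible $X$ may thus lie inside the barrier, and we put $\hat X=X/\min\{1,|X|\}\in K\cap\mathcal F$.

**Theorem 1.** *Let $K$ be a sector of problem (1).*

*(a) The optimal value of $(P_K)$ is $0$. Every minimizer of $F$ on $K\cap\mathcal F$ is the $X$-part of an optimal solution.*

*(b) If a feasible solution of $(P_K)$ has objective value at most $\varepsilon$, then*
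$$F(\hat X)\le\min_{K\cap\mathcal F}F+\eta(\varepsilon),\qquad\text{where }\ \eta(\varepsilon)=4\int_0^{2R}\min\{W,\varepsilon/s\}\,ds.$$

*In particular, every optimal solution of $(P_K)$ yields a minimizer $\hat X$ of $F$ on $K\cap\mathcal F$.*

Note that $\eta(\varepsilon)=4\varepsilon\,(1+\ln(2RW/\varepsilon))$ for $0<\varepsilon\le 2RW$.

*Proof.* For a feasible solution put $u=\sum_m w_mu_m$. Then

$$\langle u,Y\rangle\ge0\quad\text{for all }Y\in K.\tag{8}$$

By (C1) the objective value is at least $\langle u,X\rangle\ge0$.

(a) Since $F$ is continuous and coercive, it has a minimizer $X^*$ on $K\cap\mathcal F$. By (5), $|X^*|\le R$. Let $\omega\ge0$ be the total weight of the facilities located at $X^*$, and put $g=\sum_{E_m\ne X^*}w_mG_m(X^*)$. We will find a vector $z$ with the following properties:

- $|z|\le\omega$, and $\langle z,X^*\rangle\ge0$ if $|X^*|=1$;
- $u=g+z$ satisfies (8) and $\langle u,X^*\rangle=0$.

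We then take $u_m=z/\omega$ for the facilities at $X^*$, $u_m=G_m(X^*)$ for the others, and $t_m=\langle u_m,X^*\rangle$. By Lemma 2 this is a feasible solution of value $0$.

Suppose first that $|X^*|>1$. The facilities at $X^*$ are front facilities, and $K\cap\mathcal F$ coincides with $K$ near $X^*$. The first-order condition says that $X^*$ minimizes the convex function $\langle g,X\rangle+\omega|X-X^*|$ on $K$. So there is $z$ with $|z|\le\omega$ and $\langle g+z,Y-X^*\rangle\ge0$ for all $Y\in K$. Since $K$ is a cone, $z$ is as required.

Now let $|X^*|=1$. Call a unit tangent vector $e$ of the circle at $X^*$ *admissible* if it points into $K$. Every point of $K$ lies in the quadrant spanned by $X^*$ and an admissible $e$. Every $y$ in such a quadrant is a feasible direction at $X^*$, so
$$\langle g,y\rangle+\omega|y|\ge0 .$$
Moreover $\langle g,X^*\rangle\le0$ by (5).

If $\omega=0$, it follows that $\langle g,X^*\rangle=0$ and that $\langle g,e\rangle\ge0$ for all admissible $e$. Hence $z=0$ will do.

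If $\omega>0$, then $X^*$ lies on a bounding half line of $K$, so there is exactly one admissible $e$. The facilities at $X^*$ are side facilities with $S_m=X^*$. Put
$$z=-\langle g,X^*\rangle X^*+\max\{0,-\langle g,e\rangle\}\,e .$$
This vector lies in the quadrant and satisfies $\langle g,z\rangle=-|z|^2$. Taking $y=z$ gives $|z|\le\omega$. Finally, $g+z$ is a nonnegative multiple of $e$, as required.

(b) Put $G=\sum_m w_mG_m$. Summing the inequalities of Lemma 1 and using (8), we obtain

$$\langle G(Y),X-Y\rangle\le\varepsilon\tag{9}$$

for every $Y\in K\cap\mathcal F$ that is not an existing facility.

We join $X^*$ to $\hat X$ by a path in $K\cap\mathcal F$. Move straight towards $X$ until $X$ is reached or the segment is about to enter $\operatorname{int}(B_C)$. In the second case the current point $Y$ satisfies $\langle X,Y\rangle<1$, and we continue along the circle towards $X/|X|$. If $|X|\le1$, we follow the circle up to $\hat X$. Otherwise we follow it until $\langle X,Y\rangle=1$, and then take the tangent to $X$.

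The distance $s=|X-Y|$ is at most $2R$ and decreases strictly along this path. The function $F$ is $W$-Lipschitz along it, and only finitely many of its points are existing facilities.

On the straight parts, (9) bounds the derivative of $F$ by $\min\{W,\varepsilon/s\}$. Together these parts contribute at most $\eta(\varepsilon)/4$ to $F(\hat X)-F(X^*)$.

On the arc, let $\delta\in(0,\pi/2]$ be the angle between $Y$ and $X$, and let $e$ be the direction of motion. Then
$$X-Y=|X|\sin\delta\;e-(1-\langle X,Y\rangle)\,Y,$$
where $1-\langle X,Y\rangle\ge0$. By (5) and (9), $|X|\sin\delta\,\langle G(Y),e\rangle\le\varepsilon$. Since $|X|\sin\delta\ge\sqrt2\,\delta/\pi\ge\delta/3$, the arc contributes at most
$$\int_0^{\pi/2}\min\{W,3\varepsilon/\delta\}\,d\delta=3\int_0^{\pi/6}\min\{W,\varepsilon/s\}\,ds\le\tfrac34\,\eta(\varepsilon).\qquad\square$$

Theorem 1 leads to the following procedure.

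**Algorithm 1 (Conic algorithm for problem (1)).**

> ***Input:*** *Facilities $E_m$, weights $w_m$, and a tolerance $\varepsilon\ge0$.*
>
> *Step 1: Sort the at most $3M+4$ half lines by polar angle and form the sectors.*
>
> *Step 2: For each sector $K$, find a feasible solution of $(P_K)$ of value at most $\varepsilon$, and record $\hat X$.*
>
> *Step 3: Evaluate $F$ at the recorded points by (2), and select the best one.*
>
> ***Output:*** *A feasible location whose objective value is within $\eta(\varepsilon)$ of the global optimum. It is optimal if $\varepsilon=0$.*

The program becomes simpler if we know how each shortest path ends, and in this form it applies to several barriers. Let $h$ pairwise disjoint closed discs be given as barriers. Shortest paths are then continuously differentiable curves made of line segments and arcs of the circles.

A *node* is an existing facility, or a point at which a disc is touched by a tangent from an existing facility or by a common tangent of two discs. There are $O(Mh+h^2)$ nodes.

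Consider a shortest path from $E_m$ that ends with a line segment. If this segment starts at $E_m$, put $(C_m,r_m)=(E_m,0)$. Otherwise let $C_m$ be the center of the disc that the segment leaves, and let $r_m$ be its radius multiplied by the sense in which the path runs around it. These data define the program

$$\begin{aligned}\min\quad&\sum_m w_m\bigl(|X-C_m+r_mJu_m|+\langle u_m,C_m\rangle\bigr)\\ \text{s.t.}\quad&\sum_m w_mu_m=0,\qquad|u_m|\le1,\quad m=1,\dots,M.\end{aligned}\tag{$Q$}$$

If all $r_m$ vanish, $(Q)$ minimizes the duality gap of the classical Weber problem. The barriers enter only through the skew terms $r_mJu_m$.

**Theorem 2.** *Consider the Weber problem with pairwise disjoint circular barriers, and suppose that no node is optimal. Let $X^*$ be an optimal location and choose a shortest path from each $E_m$ to $X^*$. Then all these paths end with line segments. The corresponding program $(Q)$ has exactly one optimal solution, and its $X$-part is $X^*$.*

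*Proof.* Let $u_m^*$ be the final unit tangent vector of the $m$-th path.

We first show that no optimal location lies on a circle. Suppose that $X^*$ lies on the circle with center $C$. Put $n=X^*-C$ and move $X^*$ to $X^*+sn$ with small $s>0$.

A final segment cannot be tangent to the circle at $X^*$, since $X^*$ is not a node. It therefore satisfies $\langle u_m^*,n\rangle<0$. Bending it at a fixed point near $X^*$ changes the length by $s\langle u_m^*,n\rangle+o(s)$.

A path ending with an arc has $\langle u_m^*,n\rangle=0$. Let it leave the circle at the point of tangency $T$ of $X^*+sn$, in a direction $u_s$ that tends to $u_m^*$. Its length grows by at most
$$|X^*+sn-T|-|X^*-T|\le s\langle u_s,n\rangle=o(s).$$

By optimality, all paths must therefore end with arcs. One of the two senses carries at least half of the total weight. Sliding $X^*$ backwards along the arcs of this sense does not increase the objective, until the starting point of one of them is reached. That point is a node, a contradiction.

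Thus all paths end with segments of positive length, and bending these segments shows that $\sum_m w_mu_m^*=0$. The vectors $u_m^*$ are not all parallel. Otherwise the same sliding, now along the final segments, would lead to an optimal location at a facility or on a circle.

For a feasible solution of $(Q)$ put $Z_m=X-C_m+r_mJu_m$. Since $\sum_m w_mu_m=0$, the objective value equals
$$\sum_m w_m\bigl(|Z_m|-\langle u_m,Z_m\rangle\bigr)\ge0 .$$
The $m$-th final segment starts at $C_m-r_mJu_m^*$. So for the solution $(X^*,u^*)$ the vector $Z_m^*$ is a positive multiple of $u_m^*$, and the value is $0$.

Let $(X,u)$ be any solution of value $0$, so that $|Z_m|=\langle u_m,Z_m\rangle$ for all $m$. Because $J$ is skew,
$$\begin{aligned}0&=\sum_m w_m\langle u_m-u_m^*,X-X^*\rangle=\sum_m w_m\langle u_m-u_m^*,Z_m-Z_m^*\rangle\\&=\sum_m w_m\bigl(|Z_m|-\langle u_m^*,Z_m\rangle\bigr)+\sum_m w_m\bigl(|Z_m^*|-\langle u_m,Z_m^*\rangle\bigr).\end{aligned}$$
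All terms are nonnegative, so all vanish. The second sum gives $u_m=u_m^*$, and the first shows that $Z_m$ is parallel to $u_m^*$. Hence $X-X^*=Z_m-Z_m^*$ is parallel to every $u_m^*$, and so $X=X^*$. □

By the Tarski–Seidenberg theorem, it follows that a Weber problem with disjoint circular barriers and real algebraic data has an optimal location with algebraic coordinates.

As an illustration, take the example of Katz and Cooper (1981). The weights are $1$, the barrier has radius $2$ and center $0$, and $E_1,\dots,E_5$ are $(-8,-6)$, $(-7,13)$, $(-1,-5)$, $(6.6,-0.5)$, $(4.4,10)$. At the solution $(-1.18602,\,2.06044)$ reported by Klamroth (2004), only $E_3$ and $E_4$ are hidden. The objective of $(Q)$ is
$$\sum_{m\in\{1,2,5\}}\bigl(|X-E_m|+\langle u_m,E_m\rangle\bigr)+|X-2Ju_3|+|X+2Ju_4| .$$
The five final directions at that point are $(0.646,0.764)$, $(0.469,-0.883)$, $(0.459,0.888)$, $(-0.999,0.049)$ and $(-0.575,-0.818)$. They sum to zero to the digits shown.

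## 4 Other Objective Functions

We return to one barrier and to the general objective functions of Klamroth (2004), with the weights written explicitly. Fix $M$ and a continuous, convex, nondecreasing function $f:[0,\infty)^M\to\mathbb R$. An *instance* consists of facilities $E_m\in\mathcal F$ and weights $w_m>0$, and the problem is

$$\min\ f\bigl(w_1d_1(X),\dots,w_Md_M(X)\bigr)\quad\text{s.t. }X\in\mathcal F.\tag{10}$$

Theorem 1 cannot extend unchanged. For $E_1=(0,-1)$ and $E_2=(1,2)$ with equal weights, the center problem is solved by the midpoint $(1,1-\pi/4)$ of the shortest path, which is not algebraic. We show that exponential and power cones do not help either.

A set or function is called *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Semialgebraic sets, exponential cones and power cones are definable. We use two known facts.

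- Every definable function on an interval is continuous outside a finite set (Wilkie, 1996, together with the monotonicity theorem in van den Dries, 1998).
- No restriction of the sine function to a nonempty open interval is definable (Bianconi, 1997).

On a circle around the origin, the second expression in (2) is the polar angle up to sign and a constant. Thus the epigraph of $d_m$ is not definable over any nonempty open set of hidden points.

**Definition 2.** A *conic description* of (10) is a finite list of conic programs over definable cones, with coefficients that are definable functions of the instance. Each program comes with a definable map that assigns a point of the plane to an instance and a solution. For every instance, at least one of the programs must have an optimal solution and must map all of its optimal solutions to optimal locations.

We say that $f$ is *of Weber type* if $f(z)=\varphi(\langle c,z\rangle)$ for some vector $c\ge0$ and some nondecreasing function $\varphi$. Write $\Omega=(0,\infty)^M$ and $\mathbf 1=(1,\dots,1)$.

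**Lemma 3.** *If $f$ is not of Weber type, there are $z^0\in\Omega$ and $b\in\mathbb R^M$, with all $b_m\ne0$, such that $s=0$ is a strict local minimizer of $s\mapsto f(z^0+sb)$.*

*Proof.* Assume that there are no such $z^0$ and $b$. We show that $f$ is of Weber type, and may suppose that $f$ is not constant.

The convex function $\varphi(s)=f(s\mathbf 1)$ equals $f(0)$ on some interval $[0,s_0]$ with $s_0\ge0$, and then increases strictly to infinity. Let $D$ be the set of points of differentiability of $f$ in the open set $\{x\in\Omega:f(x)>f(0)\}$. It is dense in this set. For $x\in D$ write $\nabla f(x)=\kappa c$ with $\kappa>0$, $c\ge0$ and $\langle c,\mathbf 1\rangle=1$. Put
$$s=\langle c,x\rangle,\qquad H=\{y\in\Omega:\langle c,y\rangle=s\}.$$

We claim that $f=f(x)$ on $H$. By convexity $f\ge f(x)$ on $H$. If the claim fails, there is $y'\in\Omega$ with $\langle c,y'\rangle<s$ and $f(y')>f(x)$. Extend the segment from $y'$ to $x$ slightly beyond $x$, to a point $y''\in\Omega$. Then $f>f(x)$ at both ends of $[y',y'']$, while $f<f(x)$ somewhere in between. In particular, the segment is not parallel to $\mathbf 1$.

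Let $\Pi$ be the plane that contains this segment and is parallel to $\mathbf 1$. The closed convex set $L=\Pi\cap\{f\le f(x)\}$ has boundary segments in at most countably many directions. After adding a small multiple of $\mathbf 1$ to $y''$, we may therefore assume that $b=y''-y'$ has none of these directions and no zero component.

Now translate the segment by the largest multiple of $\mathbf 1$ for which it still meets $L$. This multiple is nonnegative, so the endpoints stay in $\Omega\setminus L$. The translated segment meets $L$ only in its boundary relative to $\Pi$, and hence in a single point $z^0$. This contradicts our assumption and proves the claim.

It follows that $\varphi(s)=f(x)$ and that $\kappa c$ is a subgradient of $f$ at every point of $H$. In particular $\kappa\in\partial\varphi(s)$. The values $s$ that arise from points of $D$ are dense in $(s_0,\infty)$.

Let $(\kappa,c,s)$ and $(\kappa',c',s')$ belong to two points of $D$, with $s\le s'$. For $\xi\in(-1,1)^M$ the point $y=s'\mathbf 1+\frac{s'}2(\xi-\langle c',\xi\rangle\mathbf 1)$ lies in $H'$. Therefore
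$$\varphi(s)+\kappa'(s'-s)\ \ge\ \varphi(s')=f(y)\ \ge\ \varphi(s)+\kappa(s'-s)+\tfrac12\kappa s'\langle c-c',\xi\rangle .$$
Taking the supremum over $\xi$ gives
$$\kappa s'\,\|c-c'\|_1\le2(\kappa'-\kappa)(s'-s).$$
If $s=s'$, then $c=c'$. Otherwise insert intermediate values of $s$ with gaps at most $\epsilon$, and sum the corresponding inequalities. This yields $\|c-c'\|_1\le2\epsilon(\kappa'-\kappa)/(\kappa s)$ for every $\epsilon>0$.

Hence $c$ does not depend on $x$. By continuity, $f(z)=\varphi(\langle c,z\rangle)$ whenever $\langle c,z\rangle\ge s_0$. For the remaining $z$, both sides equal $f(0)$ by monotonicity. □

**Theorem 3.** *For a continuous, convex, nondecreasing $f$ the following are equivalent.*

1. *$f$ is of Weber type.*
2. *Problem (10) has a conic description by second-order cone programs with semialgebraic coefficients and maps.*
3. *Problem (10) has a conic description.*

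*Proof.* Assume 1. The case $c=0$ is trivial. Otherwise apply Theorem 1 with the weights $c_mw_m$, omitting the facilities with $c_m=0$. The order of the half lines and the types of the facilities are decided by finitely many semialgebraic conditions. Listing the programs $(P_K)$ for all possible cases gives 2. Clearly 2 implies 3.

Now suppose that $f$ is not of Weber type. Take $z^0$ and $b$ from Lemma 3, and put $w_m=|b_m|$ and $s_m=-z_m^0/b_m\ne0$. The convex function
$$\psi(s)=f\bigl(w_1|s-s_1|,\dots,w_M|s-s_M|\bigr)$$
equals $f(z^0+sb)$ near $0$. So $0$ is its only minimizer on $\mathbb R$.

Let $\ell=1+\max_m|s_m|$. Choose $\beta>0$ with $\beta<\min\{1,|s_1|,\dots,|s_M|\}$ and $\beta+2\arctan\ell<\pi$. Define a unit speed curve $\gamma:[-\ell,\ell]\to\mathcal F$ by $\gamma(s)=(\cos s,\sin s)$ on $[0,\beta]$, continued along the tangents at both ends. Its polar angle changes by less than $\pi$, so every piece of $\gamma$ is the unique shortest path between its endpoints.

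For $\theta\in(0,\beta)$ place the facilities at $E_m=\gamma(s_m+\theta)$. They stay on the straight parts of $\gamma$, so *the instance is an affine function of $\theta$*. We claim that its only optimal location is $\gamma(\theta)=(\cos\theta,\sin\theta)$.

The objective value at $\gamma(\theta)$ is $\psi(0)$. Let $X$ be any location of value at most $\psi(0)$. By the triangle inequality the intervals $[s_m-d_m(X),\,s_m+d_m(X)]$ meet pairwise, so they have a common point. Every common point $s$ satisfies $\psi(s)\le\psi(0)$, and hence their intersection is $\{0\}$. Thus
$$s_i+d_i(X)=0=s_j-d_j(X)$$
for some $i$ and $j$. This places $X$ on the shortest path from $E_i$ to $E_j$, at distance $-s_i$ from $E_i$. So $X=\gamma(\theta)$, as claimed.

Suppose that a conic description exists. If the $k$-th program has optimal solutions for the instance $\theta$ and maps them all to one point, let $\xi_k(\theta)$ be that point. Otherwise put $\xi_k(\theta)=0$. The functions $\xi_k$ are definable, so they are all continuous on some open subinterval. This subinterval is covered by the finitely many relatively closed sets $\{\theta:\xi_k(\theta)=\gamma(\theta)\}$, and one of them contains an open interval. There the sine function is definable, contradicting Bianconi's theorem. □

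For $M\ge2$, Theorem 3 rules out the center objective, the sum of squared distances, and every convex ordered median objective that is not a multiple of the Weber objective. Without the barrier, all of these are second-order cone programs.

## 5 Other Barrier Shapes and Distance Functions

Let $\|\cdot\|$ be a smooth, strictly convex norm on $\mathbb R^2$, with dual norm $\|\cdot\|_*$. Write $N(z)$ for the gradient of the norm at $z\ne0$. The set
$$I=\{P:\|JP\|_*\le1\}$$
is the *isoperimetrix* of the norm (Busemann, 1947). It is smooth and strictly convex. For the $l_p$ norm with $1<p<\infty$, it is the unit ball of $l_q$, where $1/p+1/q=1$.

The linear function $P\mapsto\langle JP,z\rangle$ attains its maximum $\|z\|$ on $I$ at $P=-JN(z)$. Therefore

$$-JN(z)\ \text{ is the point of }\partial I\text{ whose counterclockwise tangent has direction }z.\tag{11}$$

Let the barrier $B$ be a strictly convex body with continuously differentiable boundary. For $Y\in\partial B$ let $z(Y)$ be the counterclockwise tangent vector of norm $1$, and put $u(Y)=N(z(Y))$. For each $\sigma$, every feasible point can be written uniquely as $Y+\sigma s\,z(Y)$ with $Y\in\partial B$ and $s\ge0$, and $Y$ depends continuously on the point. We define
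$$v_\sigma\bigl(Y+\sigma s\,z(Y)\bigr)=\sigma u(Y).$$
As in (3), this is the gradient of the length of a taut path that runs around $B$ in the sense $\sigma$.

**Theorem 4.** *Let the norm and the barrier be smooth and strictly convex as above, and let $\Gamma$ be a nonempty, connected, relatively open subset of $\partial B$. The following are equivalent.*

1. *Every point of $\Gamma$ has a neighborhood on whose feasible part each of $v_{+1}$ and $v_{-1}$ is represented by a convex set.*
2. *$\Gamma\subset C+\rho\,\partial I$ for some $C\in\mathbb R^2$ and $\rho>0$.*

*In particular, both fields have convex representations on the whole feasible region if and only if $B=C+\rho I$ for some $C$ and $\rho>0$.*

*Proof.* Assume 2. By (11), $Y=C-\rho Ju(Y)$ for $Y\in\Gamma$. The convex set
$$\bigl\{(X,u,t):\ \|u\|_*\le1,\ \ t\ge\|X-C+\sigma\rho Ju\|+\langle u,C\rangle\bigr\}$$
satisfies (C1). For $X=Y+\sigma s\,z(Y)$ with $Y\in\Gamma$ and $u=\sigma u(Y)$, both $\|X-C+\sigma\rho Ju\|$ and $\langle u,X-C\rangle$ equal $s$. So (C2) holds wherever the point of tangency lies in $\Gamma$. This includes all feasible points near $\Gamma$, and all feasible points if $\Gamma=\partial B$.

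Assume 1, and let $U$ be one of the neighborhoods. Put $P(Y)=-Ju(Y)$. By (11), $P$ is a homeomorphism from $\partial B$ onto $\partial I$ that preserves oriented tangent directions. For $Y,Y'\in\partial B\cap U$, Lemma 1 applied to both fields gives
$$\pm\langle u(Y)-u(Y'),Y-Y'\rangle\ge0 .$$
Hence $Y-Y'$ is parallel to $P(Y)-P(Y')$.

Fix two distinct points $Y_1,Y_2\in\partial B\cap U$. There are unique $C$ and $\rho\ne0$ with $Y_j=C+\rho P(Y_j)$ for $j=1,2$. For any third point $Y\in\partial B\cap U$, both $Y$ and $C+\rho P(Y)$ lie on the line through $Y_j$ with direction $P(Y)-P(Y_j)$, for $j=1,2$. These two lines are not parallel, since $I$ is strictly convex. Thus $Y=C+\rho P(Y)$.

As $P$ preserves oriented tangent directions, $\rho>0$. The pair $(C,\rho)$ is locally constant on $\Gamma$, and therefore constant. □

For Euclidean distances the construction is thus confined to circles, and it fails near every boundary point of a non-circular ellipse. For $l_p$ distances the proper analogue of the circular barrier is the $l_q$ ball.

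**Corollary 1.** *Theorem 2 holds for every smooth, strictly convex norm and pairwise disjoint barriers of the form $C+\rho I$. Here $\rho$ takes the place of the radius, and $(Q)$ uses $\|\cdot\|$ in the objective and $\|\cdot\|_*$ in the constraints.*

*Proof.* By the strict triangle inequality, shortest paths again consist of boundary arcs and segments that join them tangentially. Let $u_m^*=N(z_m)$, where $z_m$ is the final direction of the $m$-th path. The proof of Theorem 2 then carries over, given the following three facts.

First, a final segment that leaves a barrier starts at $C_m-r_mJu_m^*$, by (11).

Second, let $X^*$ lie on the boundary of $C+\rho I$, with counterclockwise tangent direction $z$, and put $n=X^*-C=-\rho JN(z)$. Tangential arrival gives $\langle u_m^*,n\rangle=0$. For transversal arrival, $z_m$ lies counterclockwise from $z$ by an angle in $(0,\pi)$. The map $N$ is odd and preserves the cyclic order of directions, so the same holds for $u_m^*$ and $N(z)$. Hence $\langle u_m^*,n\rangle<0$.

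Third, for $Z\ne0$ and $\|u\|_*\le1$, the equality $\langle u,Z\rangle=\|Z\|$ holds only if $u=N(Z)$, and $N(Z)$ determines the direction of $Z$. □

## 6 Conclusions

The Weber problem with one circular barrier is non-convex and has a transcendental objective function. Its optimal locations are nevertheless described exactly by linearly many second-order cone programs. The reason is that the point of tangency is a skew linear function of the distance gradient. Theorems 3 and 4 show that both the Weber objective and the shape of the barrier are essential.

Several questions remain. For more than one barrier, Theorem 2 presupposes the data $(C_m,r_m)$, and we have not addressed how to list the relevant choices efficiently. Theorem 3 does not exclude programs whose coefficients involve trigonometric functions of the input. Theorem 4 concerns representations of the individual distance gradients, so small cone programs of a different kind might still exist for elliptic barriers. Finally, Algorithm 1 has not yet been tested computationally.
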